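\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{definition}{section}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\RE}{Re}

\begin{document}

\title{A Degree-Independent Bound on the Number of Inerters in One-Port Networks without Levers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When ideal levers are allowed, the least number of inerters needed to realize a scalar rational positive-real admittance is an integer $\nu$ that can be read from its poles and residues. It is shown that, for $\nu\geq1$, the same admittance has a series-parallel realization without levers containing at most $12\nu(1+\lceil\log_2\nu\rceil)$ inerters, whatever its degree. Only the numbers of springs and dampers need to grow with the degree. Four inerters suffice when $\nu=1$. Conversely, for every $\nu$ there is an admittance for which each realization without levers, series-parallel or not, contains at least $2\nu$ inerters.

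\medskip

\noindent{\em Keywords:} Passive network synthesis, inerter, positive-real function, Cauchy index, transformerless realization.
\end{abstract}

\section{INTRODUCTION}

Chen and Smith \cite{CS09} characterized the admittances realizable without levers by one inerter \cite{Smi02}, one damper, and any number of springs. Chen, Wang, Zou, and Chen \cite{CWZC15} did the same for at most three springs. In both works inerters are scarce and levers are excluded. This paper asks how many inerters the exclusion of levers can cost when springs and dampers are freely available.

With levers, the least number of inerters realizing $Y(s)$ is the index $\nu(Y)$ of Definition~\ref{def: index} \cite{Bru31,YT66,HS12}. A function of index one can have arbitrarily large degree. Without levers, the Bott--Duffin procedure \cite{BD49} realizes both a remainder and its reciprocal in each cycle. These two together require at least as many inerters as the degree of the remainder, however small $\nu(Y)$ may be. Minimality results are available in low degree \cite{HS14,Hug17,Hug18}, but no upper bound in terms of $\nu(Y)$ alone appears to have been published, even for $\nu(Y)=1$.

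The main result, Theorem~2, gives such a bound. Let $q(\nu)$ be the least number of inerters that suffices, without levers, for all positive-real functions of index $\nu\geq1$. Theorems~2 and~3 state that
\begin{equation} \label{eq: summary}
2\nu\ \leq\ q(\nu)\ \leq\ 12\nu\left(1+\lceil\log_2\nu\rceil\right).
\end{equation}
Theorem~4 adds that $q(1)\leq4$.

The upper bound is proved in two steps. Theorem~1 treats functions that dissipate no energy at $\nu$ distinct frequencies, by a recursion that halves the index. Theorem~2 reduces the general case to three such functions. Splitting the real part of an admittance goes back to Miyata \cite{Miy55}. Lemma~\ref{lemma: ladder} is a version, for arbitrary terminations, of Fujisawa's zero-shifting theorem \cite{Fuj55}. The first step in the proof of Lemma~\ref{lemma: three} is modeled on the factorization of generalized Nevanlinna functions \cite{DLLS00}.

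Throughout, a network is a finite two-terminal connection of springs, dampers, and inerters, with admittances $k/s$, $c$, and $bs$. It contains no levers unless otherwise stated. Positive-real functions are scalar, rational, and not identically zero. Realization means equality of admittances, so hidden modes are permitted.

\section{Proof of Theorem~1}

\subsection{Preliminary Lemmas}

\begin{definition} \label{def: index}
Let $Y=U/V$ have McMillan degree $d$, where $U$ and $V$ are coprime real polynomials. The Bezoutian
\[
\frac{U(s)V(z)-U(z)V(s)}{s-z}
\]
has a non-singular symmetric $d\times d$ coefficient matrix. Its numbers of positive and negative eigenvalues are denoted by $\nu(Y)$ and $\kappa(Y)$. The integer $\nu(Y)$ is called the \textit{index} of $Y$.
\end{definition}

The next lemma is the classical relation between the Bezoutian and the Cauchy index, written pole by pole.

\begin{lemma}[{\cite[Ch.~XV]{Gan59}, \cite{HS12}}] \label{lemma: index}
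The index of a positive-real function is the sum of the following contributions:
\begin{enumerate}
\item $m$ for each conjugate pair of non-real poles of order $m$;
\item $\lfloor m/2\rfloor$ for each real pole with leading term $r/(s-p)^m$, plus one if $m$ is odd and $r<0$;
\item one for a pole at infinity.
\end{enumerate}
\end{lemma}

Three consequences will be used repeatedly.

First, it follows from Definition~\ref{def: index} that replacing $Y(s)$ by $1/Y(s)$, or by $Y(1/s)$, interchanges $\nu$ and $\kappa$. In a network, the substitution $s\mapsto1/s$ interchanges springs and inerters.

Second, completely removing a pole of $Y$ or of $1/Y$ on $\jj\mathbb{R}\cup\{\infty\}$, together with its conjugate, extracts a spring, an inerter, or one of each. This lowers $\nu$ by the number of inerters extracted and $\kappa$ by the number of springs. A partial removal changes neither number. The remainder is positive-real unless it vanishes.

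Third, if $\nu(Y)=0$, then
\begin{equation} \label{eq: Foster}
Y(s)=c+\sum_{i=1}^{d}\frac{r_i}{s+\sigma_i},\qquad c,\sigma_i\geq0,\quad r_i>0.
\end{equation}
This function has a series-parallel realization by at most $2d+1$ springs and dampers.

\begin{definition}
A number $a>0$ is a \textit{contact} of a positive-real function $Y$ if $Y(\jj\sqrt a)\in\jj\mathbb{R}\cup\{\infty\}$. The function is \textit{lossless} if $Y(s)+Y(-s)\equiv0$. It is \textit{saturated} if it is not lossless and has at least $\nu(Y)$ distinct contacts.
\end{definition}

The removals above preserve a contact $a$ unless they are made at $\pm\jj\sqrt a$. They also preserve the property of not being lossless.

\begin{lemma}[\cite{Gui57}] \label{lemma: even}
Let $g\not\equiv0$ be a real rational function that is finite and non-negative on $[0,\infty]$. There is a unique positive-real function $Y_g$ without poles on $\jj\mathbb{R}\cup\{\infty\}$ such that
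\[
Y_g(s)+Y_g(-s)=2g(-s^2).
\]
Its principal parts are those of $2g(-s^2)$ in the left half-plane.

Moreover, every positive-real $Y$ that is finite at infinity satisfies
\begin{equation} \label{eq: measure}
Y(s)=s\int_{[0,\infty)}\frac{d\mu(\lambda)}{s^2+\lambda},\qquad \RE s>0.
\end{equation}
The positive measure $\mu$ consists of the density $\RE Y(\jj\sqrt\lambda)/(\pi\sqrt\lambda)$ and an atom at each $\lambda$ for which $\jj\sqrt\lambda$ is a pole.
\end{lemma}

Note that $Y_g$ is additive in $g$, and that $Y_g(0)=g(0)$ and $Y_g(\infty)=g(\infty)$.

\begin{definition}
For an integer $m\geq0$, the class $\mathcal{L}_m$ consists of the positive-real functions that are not lossless, are finite at infinity, and satisfy $\RE Y(\jj\omega)=O(\omega^{-4m-4})$ as $\omega\to\infty$.
\end{definition}

For $Y\in\mathcal{L}_m$, put $d\tau=\lambda\,d\mu$. The measure $\tau$ has infinite support and finite moments of orders $0,\ldots,2m$. With $k=\int d\mu$, $t=\int d\tau$, and $\zeta=-s^2$, equation \eqref{eq: measure} becomes
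\begin{equation} \label{eq: F}
sY(s)=k-tF(\zeta),\qquad F(\zeta)=\frac1t\int\frac{d\tau(\lambda)}{\lambda-\zeta}.
\end{equation}
Thus $F$ is rational in $s$. For $a>0$, the symbol $F(a)$ denotes its value at $s=\jj\sqrt a$. At a contact this value is real or infinite.

Let $J$ be the $m\times m$ Jacobi matrix of $\tau$. This is the tridiagonal matrix of the quadratic form $\int\lambda p^2d\tau$ in the basis of orthonormal polynomials of degrees $0,\ldots,m-1$. Its rows, and the unit vectors $e_i$, are numbered from zero. Let $N(Y,a)$ be the number of eigenvalues of $J$ that are less than $a$. Equivalently, $N(Y,a)$ is the number of negative squares of the form
\begin{equation} \label{eq: form}
p\longmapsto\int(\lambda-a)\,p(\lambda)^2\,d\tau(\lambda),\qquad\deg p<m.
\end{equation}
The value of $m$ will always be clear from the context.

The following standard property of Jacobi continued fractions is needed \cite[Ch.~1]{Akh65}. Suppose that two normalized transforms as in \eqref{eq: F} satisfy
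\begin{equation} \label{eq: strip}
1/F=\beta-\zeta-\gamma^2F^+,\qquad\gamma>0.
\end{equation}
Then, as far as the moments exist, $\beta$ and $\gamma$ are the first diagonal and off-diagonal entries of the Jacobi matrix of $F$. Deleting its first row and column gives the Jacobi matrix of $F^+$.

\begin{lemma} \label{lemma: steps}
Let $Y\in\mathcal{L}_m$.
\begin{enumerate}
\item A series spring and then a parallel inerter can be extracted, lowering both $\nu$ and $\kappa$ by one. This will be called a Cauer step. If $m\geq1$, the remainder $Y^+$ belongs to $\mathcal{L}_{m-1}$ and \eqref{eq: strip} holds. For any $m\geq0$, if $F(a)=0$, then $Y^+$ has a pole at $\jj\sqrt a$.
\item If $F(a)=-1/\eta$ with $\eta>0$, then a series spring can be extracted without changing $\nu$ or $\kappa$, so that the remainder belongs to $\mathcal{L}_m$ and has a pole at $\jj\sqrt a$. If $m\geq1$, its Jacobi matrix is $J+\eta e_0e_0^T$.
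\end{enumerate}
\end{lemma}

\begin{proof}
1) At infinity, $1/Y\sim s/k$. Removing this pole leaves the admittance $\widetilde Y=(1/Y-s/k)^{-1}$, for which
\[
s\widetilde Y=\frac{k^2}{tF}-k.
\]
Since $F\sim s^{-2}$, one has $\widetilde Y\sim k^2s/t$. Removing this pole gives
\begin{equation} \label{eq: Cauer}
sY^+=\frac{k^2}{tF}-k+\frac{k^2\zeta}{t}.
\end{equation}
Hence a zero of $F$ at $a$ gives a pole of $Y^+$.

On the imaginary axis, $\RE Y^+=|\widetilde Y/Y|^2\RE Y=O(\omega^{-4m})$. So $Y^+\in\mathcal{L}_{m-1}$ when $m\geq1$. Substituting $sY^+=k^+-t^+F^+$ in \eqref{eq: Cauer} then gives \eqref{eq: strip} with $\gamma^2=tt^+/k^2$.

2) Put $\ell=(k+t/\eta)^{-1}$, so that $0<\ell<1/k$. Then $\widetilde Y=(1/Y-\ell s)^{-1}$ results from a partial removal. It belongs to $\mathcal{L}_m$ because $\widetilde Y/Y$ is bounded at infinity. Since $\ell t/(1-\ell k)=\eta$, direct calculation gives
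\[
s\widetilde Y=\frac{k}{1-\ell k}-\frac{t}{(1-\ell k)^2}\,\frac{F}{1+\eta F}.
\]
Therefore $1/\widetilde F=1/F+\eta$, which vanishes at $a$. By \eqref{eq: strip}, only the first diagonal entry of the Jacobi matrix changes, and it increases by $\eta$.
\end{proof}

The next lemma shows that each eigenvalue of $J$ below a set of contacts allows one of them to be removed.

\begin{lemma} \label{lemma: ladder}
Let $Y\in\mathcal{L}_m$ have contacts $a_1<\cdots<a_h$, and suppose that $N(Y,a_1)\geq h$. Then $Y$ is the admittance of a ladder of $m+1+h$ inerters and at most $m+1+2h$ springs, terminated in a positive-real admittance $Y'$ that is not lossless and satisfies
\begin{align*}
\nu(Y')&=\nu(Y)-(m+1+h),\\
\kappa(Y')&=\kappa(Y)-(m+1+h).
\end{align*}
Every contact of $Y$ other than $a_1,\ldots,a_h$ is a contact of $Y'$.
\end{lemma}

\begin{proof}
If $h=0$, perform $m+1$ Cauer steps. Let $h\geq1$, so that $m\geq1$, and write $a=a_1$.

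Let $F_i$ be the transform obtained after $i$ Cauer steps, $0\leq i\leq m$. Put $x_i=F_i(a)\in\mathbb{R}\cup\{\infty\}$. By \eqref{eq: strip},
\begin{equation} \label{eq: pivots}
1/x_i=\beta_i-a-\gamma_{i+1}^2x_{i+1},\qquad0\leq i<m,
\end{equation}
where $\beta_0,\ldots,\beta_{m-1}$ and $\gamma_1,\ldots,\gamma_{m-1}$ are the entries of $J$. Let $J_{<l}$ and $J_{\geq l}$ denote the principal submatrices on the indicated rows.

Suppose that $1\leq l\leq m$ and $x_0,\ldots,x_{l-1}\in(0,\infty)$. Then $x_l$ is finite by \eqref{eq: pivots}, and
\[
P_l:=J_{<l}-aI-\gamma_l^2x_l\,e_{l-1}e_{l-1}^T
\]
is positive definite. Indeed, elimination from the last row upward has pivots $1/x_{l-1},\ldots,1/x_0$. Let $P_0$ be the empty matrix.

Since $J-aI$ has a negative eigenvalue, it cannot happen that $x_0,\ldots,x_{m-1}\in(0,\infty)$ and $x_m\geq0$. Hence there is a least $l\leq m$ with $x_l\notin(0,\infty)$, and $x_l<0$ if $l=m$. In each of the following cases one obtains a remainder $\widetilde Y$ that has a pole at $\jj\sqrt a$ and satisfies
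\begin{equation} \label{eq: loss}
N(\widetilde Y,a)\geq N(Y,a)-1.
\end{equation}

\textit{Case 1: $x_l=\infty$.} Then $l=0$, and one takes $\widetilde Y=Y$.

\textit{Case 2: $x_l=0$.} Then $l<m$. Perform $l+1$ Cauer steps. The remainder has the required pole, and its Jacobi matrix is $\widetilde J=J_{\geq l+1}$. Deleting row and column $l$ of $J-aI$ leaves $P_l\oplus(\widetilde J-aI)$. So \eqref{eq: loss} follows from eigenvalue interlacing.

\textit{Case 3: $x_l=-1/\eta<0$.} Perform $l$ Cauer steps and apply part~2 of Lemma~\ref{lemma: steps}. The resulting Jacobi matrix $\widetilde J$ is $J_{\geq l}$ with $\eta$ added to its first diagonal entry. Therefore
\begin{align*}
J-aI&=\big[P_l\oplus(\widetilde J-aI)\big]-vv^T,\\
v&=\gamma_l\eta^{-1/2}e_{l-1}-\eta^{1/2}e_l,
\end{align*}
where the first term of $v$ is omitted if $l=0$ and the second if $l=m$. A rank-one perturbation creates at most one negative eigenvalue, which gives \eqref{eq: loss}.

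Now remove the poles of $\widetilde Y$ at $\pm\jj\sqrt a$. This extracts one spring and one inerter and lowers $\nu$ and $\kappa$ by one. It leaves the real part on the imaginary axis unchanged and deletes the atom of $\tau$ at $a$. That atom contributes nothing to \eqref{eq: form}. So at least $h-1$ eigenvalues remain below $a$, and hence below $a_2$ if $h\geq2$.

If $i$ Cauer steps have been used, the remainder belongs to $\mathcal{L}_{m-i}$ and retains all the other contacts. Induction on $h$ applies to it. In total there are $m+1$ Cauer steps, $h$ removals of a pair of poles, and at most $h$ partial removals.
\end{proof}

\subsection{Main Proof}

Put $Q(0)=0$ and $Q(n)=4n(1+\lceil\log_2n\rceil)$ for $n\geq1$. Then $Q(n)\geq Q(n-1)+1$, and
\begin{equation} \label{eq: recursion}
Q(\lfloor n/2\rfloor)+Q(\lceil n/2\rceil)+4n\leq Q(n),\qquad n\geq2.
\end{equation}

\textit{Theorem~1:}
A saturated positive-real function $Y(s)$ of index $n$ and degree $d$ is the admittance of a series-parallel network containing at most $Q(n)$ inerters, and at most $2Q(n)+(2d+1)\max\{1,2n\}$ elements in all.

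\begin{proof}
The proof is by induction on $n$ and, for fixed $n$, on $d$. The case $n=0$ is \eqref{eq: Foster}, so let $n\geq1$.

If $Y$ or $1/Y$ has a pole on $\jj\mathbb{R}\cup\{\infty\}$, remove it. At most one contact is lost, and only when the index decreases, so the remainder is saturated. The index falls by the number of inerters extracted, and the degree by the number of elements extracted. Both bounds follow by induction.

One may therefore assume that $Y=Y_g$ with $g(0),g(\infty)>0$. Choose contacts $a_1<\cdots<a_n$, so that $g(a_i)=0$.

\textit{Splitting into two branches.}
For $\Lambda>0$, put
\begin{equation} \label{eq: phi}
\varphi(\lambda)=\frac{1}{1+(\lambda/\Lambda)^{2n}},
\end{equation}
and let $Y_L=Y_{\varphi g}$ and $Y_H=Y_{(1-\varphi)g}$. Then $Y=Y_L+Y_H$, and both terms have the contacts $a_1,\ldots,a_n$.

Both $\varphi(-s^2)$ and $1-\varphi(-s^2)$ are positive for real $s\neq0$. Hence each real pole of $Y$ keeps its order and the sign of its leading term in both branches. These two multipliers have $2n$ poles in the left half-plane, none of them real. Lemmas~\ref{lemma: index} and~\ref{lemma: even} give
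\begin{equation} \label{eq: branch index}
\nu(Y_L)\leq2n,\qquad\nu(Y_H)\leq2n,
\end{equation}
and both degrees are at most $d+2n$.

The functions $Y_L(s)$ and $\widehat Y(s):=Y_H(1/s)$ belong to $\mathcal{L}_{n-1}$. The measure in \eqref{eq: F} for $Y_L$ is
\[
d\tau=\pi^{-1}\varphi(\lambda)g(\lambda)\sqrt\lambda\,d\lambda.
\]
By the substitution $\lambda\mapsto1/\lambda$, the measure $\widehat\tau$ for $\widehat Y$ satisfies
\begin{equation} \label{eq: inversion}
\int f\,d\widehat\tau=\Lambda^{-2n}\int f(1/\lambda)\,\lambda^{2n-3}\,d\tau(\lambda).
\end{equation}
It remains to choose $\Lambda$.

\textit{The case $n=1$.}
Write $a=a_1$. The function $g(\lambda)/(\lambda-a)$ is bounded on $[0,\infty)$. Hence
\[
M(\Lambda)=\int\frac{d\tau(\lambda)}{\lambda-a}
\]
converges absolutely and is continuous in $\Lambda$. By dominated convergence it equals $tF(a)$ for the function $Y_L$.

Since $g(\infty)>0$, one has $M(\Lambda)\to+\infty$ as $\Lambda\to\infty$. The substitution $\lambda=\Lambda x$ gives
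\[
\lim_{\Lambda\to0}\Lambda^{-3/2}M(\Lambda)=-\frac{g(0)}{\pi a}\int_0^\infty\frac{\sqrt x\,dx}{1+x^2}<0.
\]
Choose $\Lambda$ with $M(\Lambda)=0$. By \eqref{eq: inversion},
\[
\int\frac{d\widehat\tau(\lambda)}{\lambda-1/a}=-a\Lambda^{-2}M(\Lambda)=0
\]
as well.

By Lemma~\ref{lemma: steps}, one Cauer step applied to $Y_L$ or to $\widehat Y$ produces a pair of imaginary poles, which is then removed. In each case two springs and two inerters are extracted, and $\nu$ and $\kappa$ both fall by two. Return from $\widehat Y$ to $Y_H$ by $s\mapsto1/s$. By \eqref{eq: branch index}, the two terminations have index zero, and their degrees are at most $d$. So four inerters and $8+2(2d+1)$ elements suffice.

\textit{The case $n\geq2$.}
Put $h=\lceil n/2\rceil$, so that $1\leq h\leq n-1$, and choose $T\in(a_{n-h},a_{n-h+1})$. Let $y_1\leq\cdots\leq y_{n-1}$ be the eigenvalues of the Jacobi matrix of $Y_L$. They are continuous in $\Lambda$.

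The numbers $y_i/\Lambda$ are the corresponding eigenvalues for the measure
\[
\frac{g(\Lambda x)\sqrt x}{1+x^{2n}}\,dx.
\]
Since $g$ is bounded and $g(0),g(\infty)>0$, they have finite positive limits both as $\Lambda\to0$ and as $\Lambda\to\infty$. One can thus choose $\Lambda$ so that $y_h=T$.

With this choice, $N(Y_L,a_{n-h+1})\geq h$. Apply Lemma~\ref{lemma: ladder} to the $h$ contacts above $T$. The ladder contains $n+h$ inerters. By \eqref{eq: branch index}, its termination has index at most $n-h$. The termination retains the contacts $a_1,\ldots,a_{n-h}$, so it is saturated.

For the other branch, put $a=a_{n-h}$. If $\deg p\leq n-2$, then \eqref{eq: inversion} gives
\[
\int\Big(\lambda-\frac1a\Big)p^2\,d\widehat\tau
=\frac{1}{a\Lambda^{2n}}\int(a-\lambda)\big[\lambda^{n-2}p(1/\lambda)\big]^2d\tau.
\]
Hence $N(\widehat Y,1/a)$ is the number of $y_i$ greater than $a$. This number is at least $n-h$, since $y_h,\ldots,y_{n-1}\geq T>a$.

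Apply Lemma~\ref{lemma: ladder} to $\widehat Y$ and its contacts $1/a_{n-h}<\cdots<1/a_1$, and then substitute $s\mapsto1/s$. This realizes $Y_H$ by a ladder containing at most $n+2(n-h)$ inerters. Its termination has index at most $h$ and retains the $h$ contacts above $T$, so it is also saturated.

The two ladders together contain at most $4n$ inerters and at most $7n$ elements. Both terminations have degree at most $d$. The induction hypothesis and \eqref{eq: recursion} give both bounds.
\end{proof}

\section{Proof of Theorem~2}

\subsection{Preliminary Lemmas}

The first lemma is classical \cite{KS53}.

\begin{lemma} \label{lemma: squares}
A real polynomial $P$ of degree $e\geq1$ that is positive on $[0,\infty)$ can be written as $P=A^2+\lambda B^2$. Here $A$ and $B$ are real polynomials of degrees $\lfloor e/2\rfloor$ and $\lfloor(e-1)/2\rfloor$, and the roots of each are simple and positive.
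\end{lemma}

\begin{proof}
Factor $P(-s^2)=H(s)H(-s)$, where $H$ is real and has all its roots in the open left half-plane. Write $H(s)=A(-s^2)+sB(-s^2)$. The assertions about $A$ and $B$ follow from the Hermite--Biehler theorem \cite[Ch.~XV]{Gan59}.
\end{proof}

Splitting the real part of $Y$ directly in this way can make the index large, because the factor $\lambda$ reverses the signs of the residues at real poles. The next lemma avoids this by placing all real poles with positive residues in one term.

\begin{lemma} \label{lemma: three}
Let $g$ be real rational, finite, and positive on $[0,\infty]$. Suppose that $Y=Y_g$ has only simple poles and has index $\nu\geq1$. Then $Y=Y_1+Y_2+Y_3$, where
\begin{enumerate}
\item $Y_1$ is saturated and has index at most $\nu$;
\item each of $Y_2$ and $Y_3$ is either zero, or becomes a saturated function of index at most $\nu-1$ after the extraction of one inerter and at most one spring.
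\end{enumerate}
The three degrees are at most $2\deg Y$.
\end{lemma}

\begin{proof}
Write $Y=c+\sum r_i/(s+\sigma_i)$, where $c>0$ and $\RE\sigma_i>0$. Then
\[
g(\lambda)=c+\sum\frac{r_i\sigma_i}{\lambda+\sigma_i^2},
\]
and the numbers $\sigma_i^2$ are distinct. Define
\[
\Delta(\lambda)=\prod_{\sigma_i\notin\mathbb{R}}(\lambda+\sigma_i^2)
\prod_{\sigma_i\in\mathbb{R},\,r_i<0}(\lambda+\sigma_i^2)^2.
\]
By Lemma~\ref{lemma: index}, $\deg\Delta=2\nu$. Let $p_1<\cdots<p_m<0$ be the remaining poles of $g$, which come from the real $\sigma_i$ with $r_i>0$. The polynomial $\Delta$ is positive on $[0,\infty)$ and at each $p_i$.

The finite poles of $g\Delta$ are the $p_i$, and their residues are positive. Also, $g\Delta\to+\infty$ as $\lambda\to-\infty$. So $g\Delta$ has a zero $z_i$ in each interval $(p_{i-1},p_i)$, where $p_0=-\infty$. By interlacing,
\[
g_0(\lambda):=\prod_{i=1}^m\frac{\lambda-z_i}{\lambda-p_i}
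=1+\sum_{i=1}^m\frac{\alpha_i}{\lambda-p_i},\qquad\alpha_i>0.
\]
It follows that $P=g\Delta/g_0$ is a polynomial of degree $2\nu$ that is positive on $[0,\infty)$. Comparing residues shows that $P(p_i)>0$.

Write $P=A^2+\lambda B^2$ as in Lemma~\ref{lemma: squares}. Neither $A$ nor $B$ vanishes at a negative point, so
\[
\theta_i:=\frac{P(p_i)}{A(p_i)^2}=1+p_i\frac{B(p_i)^2}{A(p_i)^2}\in(0,1).
\]
Put
\[
\rho(\lambda)=1+\sum_{i=1}^m\frac{\theta_i\alpha_i}{\lambda-p_i}.
\]
Then
\begin{equation} \label{eq: R}
R:=Pg_0-A^2\rho=\lambda B^2+\sum_{i=1}^m\alpha_i\,\frac{P-\theta_iA^2}{\lambda-p_i}.
\end{equation}
Each numerator $P-\theta_iA^2=(1-\theta_i)A^2+\lambda B^2$ vanishes at $p_i$, has degree $2\nu$, and is positive on $[0,\infty)$. Thus, if $m\geq1$, then $R$ is a polynomial of degree $2\nu-1$ that is positive on $[0,\infty)$. Lemma~\ref{lemma: squares} gives $R=C^2+\lambda D^2$, where $C$ and $D$ have degree $\nu-1$ and simple positive roots. If $m=0$, take $C=0$ and $D=B$. In both cases,
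\begin{equation} \label{eq: three}
g=\frac{A^2\rho}{\Delta}+\frac{C^2}{\Delta}+\frac{\lambda D^2}{\Delta}.
\end{equation}

The three terms are finite and non-negative on $[0,\infty]$. Let $Y_1$, $Y_2$, $Y_3$ be the corresponding functions from Lemma~\ref{lemma: even}, with $Y_2=0$ if $C=0$. Their degrees are at most $2\nu+m\leq2\deg Y$.

By Lemma~\ref{lemma: index}, the poles arising from $\Delta$ contribute at most $\nu$ to each index. The only other poles belong to $Y_1$ and arise from the $p_i$. They are real and simple with positive residues, so they contribute nothing. Hence all three indices are at most $\nu$.

The $\nu$ roots of $A$ are contacts of $Y_1$, which proves the first assertion. If $Y_2\neq0$, then $Y_2\in\mathcal{L}_0$. A Cauer step lowers its index by one and preserves the $\nu-1$ contacts at the roots of $C$. Finally, $Y_3(0)=0$. Removing the pole of $1/Y_3$ at the origin extracts a series inerter, lowers the index by one, and preserves the $\nu-1$ contacts at the roots of $D$.
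\end{proof}

\begin{lemma} \label{lemma: closed}
Consider a sequence of series-parallel networks, each containing at most $E$ elements, of which at most $q$ are inerters. If their admittances converge pointwise on $(0,\infty)$ to a positive-real function $Y$, then $Y$ is the admittance of a series-parallel network satisfying the same two bounds.
\end{lemma}

\begin{proof}
Pass to a subsequence with a fixed configuration in which every element value converges in $[0,\infty]$. The operations $x+y$ and $(x^{-1}+y^{-1})^{-1}$ are continuous on $[0,\infty]^2$. Hence $Y$ is realized by giving the elements their limiting values, where $0$ means an open connection and $\infty$ a rigid one. Since $0<Y(s)<\infty$ for $s>0$, eliminating these connections leaves a series-parallel network.
\end{proof}

\subsection{Main Proof}

\textit{Theorem~2:}
Every positive-real function $Y(s)$ of index $\nu\geq1$ is the admittance of a series-parallel network of springs, dampers, and at most
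\[
12\nu\left(1+\lceil\log_2\nu\rceil\right)
\]
inerters. If $Y(s)$ has degree $d$, the network can be chosen to contain $O(\nu d)$ elements in all, with an absolute implied constant.

\begin{proof}
First suppose that $Y$ satisfies the hypotheses of Lemma~\ref{lemma: three}. Apply Theorem~1 to the saturated functions given by that lemma, and connect the resulting branches in parallel. The number of inerters is at most
\[
Q(\nu)+2\big(Q(\nu-1)+1\big)\leq3Q(\nu).
\]
Since $\nu\leq d$, the total number of elements is $O(\nu d)$.

Next suppose only that $Y$ has no poles on $\jj\mathbb{R}\cup\{\infty\}$. For $\varepsilon>0$, the function $Y+\varepsilon$ has real part at least $\varepsilon$ on this set, and it has the same Bezoutian as $Y$. An arbitrarily small perturbation of its denominator makes the poles simple. If the perturbation is small enough, it preserves stability, the strict positivity of the real part, and the inertia of the non-singular Bezoutian. So $Y$ is a limit of functions of degree $d$ and index $\nu$ to which the first paragraph applies. Lemma~\ref{lemma: closed} gives the result for $Y$.

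In the general case, remove all poles of $Y$ on $\jj\mathbb{R}\cup\{\infty\}$. This uses at most $d$ elements, of which $\nu-\nu'$ are inerters, where $\nu'$ is the index of the remainder. The remainder is zero, is of the form \eqref{eq: Foster}, or is covered by the second paragraph. Finally, $\nu-\nu'+3Q(\nu')\leq3Q(\nu)$.
\end{proof}

\section{Proof of Theorem~3}

\subsection{A Preliminary Lemma}

Networks in this section need not be series-parallel. Let $y_e(s)$ be the admittance of an element $e$, and let $v_e(s)$ be its relative velocity when the terminal velocity is one. The functions $v_e$ are analytic for $\RE s>0$.

For real $\sigma>0$, the network equations are those of a resistive network, so
\begin{equation} \label{eq: no gain}
|v_e(\sigma)|\leq1,\qquad y_e(\sigma)\,|v_e(\sigma)|\leq Y(\sigma).
\end{equation}
The first inequality is the maximum principle. For the second, separate the nodes at a velocity level between those of the two ends of $e$. All forces across this cut have the same direction, and their sum is $Y(\sigma)$. The absence of levers enters the argument through \eqref{eq: no gain}.

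Define
\begin{equation} \label{eq: Ystar}
Y_*(s)=\frac{s^2+2s+3}{3s^2+2s+1}.
\end{equation}
Its poles are stable and non-real. Its real part at $\jj\omega$ is $3(1-\omega^2)^2/|1-3\omega^2+2\jj\omega|^2$. So $Y_*$ is positive-real of index one, and $Y_*(\jj)=-\jj$. As in \cite{Hug17}, the next proof uses the fact that dampers cannot move at a frequency where no energy is dissipated.

\begin{lemma} \label{lemma: one inerter}
There is $\delta>0$ such that no positive multiple of $Y_*+\delta$ is a pointwise limit on $(0,\infty)$ of admittances of networks containing at most one inerter.
\end{lemma}

\begin{proof}
For positive-real functions, pointwise convergence on $(0,\infty)$ implies locally uniform convergence in $\RE s>0$, by the theorems of Montel and Vitali. The set of limits is therefore closed under such convergence. It is also invariant under positive scaling. So it suffices to show that $Y_*$ is not a limit.

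For a network with a single inerter $e$ of inertance $b$, put $w=\sqrt b\,v_e$. If there is no inerter, put $w=0$. Tellegen's theorem gives $Y(s)=\sum_e y_e(s)v_e(s)v_e(z)$ for all $s,z$ in the right half-plane. Taking $z=\bar s$ yields
\[
(\RE s)|w(s)|^2+\sum_{\text{dampers}}c_e|v_e(s)|^2\leq\RE Y(s).
\]
In the difference $sY(s)-zY(z)$ the spring terms cancel, so
\begin{multline*}
sY(s)-zY(z)=(s^2-z^2)w(s)w(z)\\
+(s-z)\sum_{\text{dampers}}c_ev_e(s)v_e(z).
\end{multline*}
These relations and the Cauchy--Schwarz inequality give
\begin{equation} \label{eq: a}
(\RE s)|w(s)|^2\leq\RE Y(s),
\end{equation}
\begin{multline} \label{eq: b}
\left|sY(s)-zY(z)-(s^2-z^2)w(s)w(z)\right|^2\\
\leq|s-z|^2\,\RE Y(s)\,\RE Y(z).
\end{multline}
Moreover, \eqref{eq: no gain} gives
\begin{equation} \label{eq: c}
\sigma'\,|w(\sigma)w(\sigma')|\leq Y(\sigma'),\qquad\sigma,\sigma'>0.
\end{equation}

Suppose that a sequence of such admittances tends to $Y_*$. By \eqref{eq: a}, a subsequence of the functions $w$ converges locally uniformly. Its limit, again denoted by $w$, satisfies \eqref{eq: a}--\eqref{eq: c} with $Y=Y_*$.

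Let $z=\jj+\varepsilon$ with $\varepsilon\downarrow0$. Then $\RE Y_*(z)=O(\varepsilon)$, so $w(z)$ is bounded by \eqref{eq: a}. Choose a sequence of such $z$ along which $w(z)\to w_0$. By \eqref{eq: b},
\[
w(s)\,w_0=\frac{sY_*(s)-1}{s^2+1}=\frac{s-1}{3s^2+2s+1}.
\]
Letting $s$ tend to $\jj$ along the same sequence gives $w_0^2=1/2$. Hence $|w(\sigma)|\to\sqrt2$ as $\sigma\to0$, and $\sigma'|w(\sigma')|\to\sqrt2/3$ as $\sigma'\to\infty$. Since $Y_*(\infty)=1/3$, inequality \eqref{eq: c} gives $2/3\leq1/3$, a contradiction.
\end{proof}

\subsection{Main Proof}

\textit{Theorem~3:}
For every $\nu\geq1$ there is a positive-real function of degree $2\nu$ and index $\nu$ such that every network without levers realizing it contains at least $2\nu$ inerters, regardless of its topology and of its numbers of springs and dampers.

\begin{proof}
Let $W=Y_*+\delta$, with $\delta$ as in Lemma~\ref{lemma: one inerter}, and put
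\[
W_\Lambda(s)=\prod_{i=1}^{\nu}W(s/\Lambda^i).
\]
The supremum of $|\arg W(\jj\omega)|$ is less than $\pi/2$, and $\arg W(\jj\omega)$ tends to zero as $\omega\to0$ or $\omega\to\infty$. For each $\omega>0$, at most one of the numbers $\omega/\Lambda^i$ lies in $(\Lambda^{-1/2},\Lambda^{1/2})$. So the stable function $W_\Lambda$ is positive-real for large $\Lambda$. For large $\Lambda$ there are no cancellations, and its $2\nu$ poles are non-real. Its index is therefore $\nu$.

Suppose that, along a sequence $\Lambda\to\infty$, these functions have realizations with at most $2\nu-1$ inerters. Pass to a subsequence in which the number of inerters is constant, and in which $b_e\Lambda^i$ has a limit in $[0,\infty]$ for every inertance $b_e$ and every $i=1,\ldots,\nu$. For a given inerter, this limit lies in $(0,\infty)$ for at most one $i$. Hence there is an $i$ for which at most one inerter has its limit in $(0,\infty)$.

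Replace $s$ by $\Lambda^is$. The inertances become $b_e\Lambda^i$, and the admittances converge on $(0,\infty)$ to $W(\infty)^{i-1}W(0)^{\nu-i}W(s)$. Delete the inerters whose inertances tend to zero, and replace those whose inertances tend to infinity by rigid connections.

At a fixed $s>0$, \eqref{eq: no gain} gives
\[
0\leq\frac{\partial Y}{\partial y_e}=v_e^2\leq\min\Big\{1,\frac{Y^2}{y_e^2}\Big\}.
\]
Thus a deletion changes $Y$ by at most $y_e$, and a rigid connection changes $1/Y$ by at most $1/y_e$. The limit is therefore unchanged. The modified networks contain at most one inerter, which contradicts Lemma~\ref{lemma: one inerter}. So $W_\Lambda$ has the stated property for all sufficiently large $\Lambda$.
\end{proof}

\section{Replacement of Levers by Inerters in One-Port Networks with an Arbitrary Number of Springs and Dampers}

Theorems~2 and~3 together prove \eqref{eq: summary}. In particular, any one-port built from springs, dampers, ideal levers, and $q\geq1$ inerters has the same admittance as a series-parallel network with at most $12q(1+\lceil\log_2q\rceil)$ inerters and no levers. For a single inerter, as in \cite{CS09,CWZC15}, the bound can be improved.

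\textit{Theorem~4:}
Every positive-real function of index one is the admittance of a series-parallel network of springs, dampers, and at most four inerters.

\begin{proof}
Use induction on the degree. Suppose that $Y$ or $1/Y$ has a pole on $\jj\mathbb{R}\cup\{\infty\}$, and remove it. If an inerter is extracted, any remainder has index zero and needs no further inerter. Otherwise the remainder has index one and smaller degree.

If there is no such pole, subtract the minimum of $\RE Y(\jj\omega)$ over $0\leq\omega\leq\infty$. This extracts at most one damper and changes neither the degree nor the index. If the minimum is attained at $0$ or $\infty$, the remainder has a zero there, and the preceding paragraph applies. Otherwise the remainder has a contact and is not lossless. It is then saturated, and Theorem~1 realizes it with at most $Q(1)=4$ inerters.
\end{proof}

By the substitution $s\mapsto1/s$, all the theorems also hold with springs and inerters interchanged and with $\kappa$ in place of $\nu$. In electrical terms, they bound the number of capacitors, or of inductors, in a transformerless realization.

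The gap between the two sides of \eqref{eq: summary} is not closed here. For index one, the results give $2\leq q(1)\leq4$.

\begin{thebibliography}{99}

\bibitem{CS09}
M.~Z.~Q. Chen and M.~C. Smith, ``Restricted complexity network realizations for passive mechanical control,'' \textit{IEEE Trans. Automatic Control}, vol.~54, no.~10, pp.~2290--2301, 2009.

\bibitem{Smi02}
M.~C. Smith, ``Synthesis of mechanical networks: The inerter,'' \textit{IEEE Trans. Automatic Control}, vol.~47, no.~10, pp.~1648--1662, 2002.

\bibitem{CWZC15}
M.~Z.~Q. Chen, K.~Wang, Y.~Zou, and G.~Chen, ``Supplementary material to: Realization of three-port spring networks with inerter for effective mechanical control,'' arXiv:1510.06936, 2015.

\bibitem{Bru31}
O.~Brune, ``Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency,'' \textit{J. Mathematics and Physics}, vol.~10, pp.~191--236, 1931.

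\bibitem{YT66}
D.~C. Youla and P.~Tissi, ``$n$-port synthesis via reactance extraction, Part~I,'' \textit{IEEE International Convention Record}, vol.~14, 1966.

\bibitem{HS12}
T.~H. Hughes and M.~C. Smith, ``Algebraic criteria for circuit realisations,'' in \textit{Mathematical System Theory: Festschrift in Honor of Uwe Helmke}, K.~H\"uper and J.~Trumpf, Eds. CreateSpace, 2013.

\bibitem{BD49}
R.~Bott and R.~J. Duffin, ``Impedance synthesis without use of transformers,'' \textit{J. Applied Physics}, vol.~20, p.~816, 1949.

\bibitem{HS14}
T.~H. Hughes and M.~C. Smith, ``On the minimality and uniqueness of the Bott--Duffin realization procedure,'' \textit{IEEE Trans. Automatic Control}, vol.~59, no.~7, pp.~1858--1873, 2014.

\bibitem{Hug17}
T.~H. Hughes, ``Why RLC realizations of certain impedances need many more energy storage elements than expected,'' \textit{IEEE Trans. Automatic Control}, vol.~62, no.~9, pp.~4333--4346, 2017.

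\bibitem{Hug18}
T.~H. Hughes, ``Minimal series-parallel network realizations of bicubic impedances,'' arXiv:1804.01493, 2018.

\bibitem{Miy55}
F.~Miyata, ``A new system of two-terminal synthesis,'' \textit{IRE Trans. Circuit Theory}, vol.~2, no.~4, pp.~297--302, 1955.

\bibitem{Fuj55}
T.~Fujisawa, ``Realizability theorem for mid-series or mid-shunt low-pass ladders without mutual induction,'' \textit{IRE Trans. Circuit Theory}, vol.~2, no.~4, pp.~320--325, 1955.

\bibitem{DLLS00}
A.~Dijksma, H.~Langer, A.~Luger, and Yu.~Shondin, ``A factorization result for generalized Nevanlinna functions of the class $N_\kappa$,'' \textit{Integral Equations and Operator Theory}, vol.~36, pp.~121--125, 2000.

\bibitem{Gan59}
F.~R. Gantmacher, \textit{The Theory of Matrices}, vol.~II. New York: Chelsea, 1959.

\bibitem{Gui57}
E.~A. Guillemin, \textit{Synthesis of Passive Networks}. New York: Wiley, 1957.

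\bibitem{Akh65}
N.~I. Akhiezer, \textit{The Classical Moment Problem}. Edinburgh: Oliver and Boyd, 1965.

\bibitem{KS53}
S.~Karlin and L.~S. Shapley, ``Geometry of moment spaces,'' \textit{Memoirs of the American Mathematical Society}, no.~12, 1953.

\end{thebibliography}

\end{document}
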